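\documentclass[oneside,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lm}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\SC}{\mathcal{S}}
\newcommand{\ct}[1]{\overset{#1}{\frown}}
\DeclareMathOperator{\wt}{wt}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{Many Orders of Wigner Chaos and the Fourth Moment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Kemp and Miyagawa proved the free Fourth Moment Theorem for sums of two Wigner integrals of opposite parities. We extend it to selfadjoint sums of any number of Wigner integrals, under explicit arithmetic conditions on the set of orders. For each fixed $R$, these conditions hold for all but a vanishing proportion of the sets of $R$ orders. We also treat infinite chaos expansions in $L^4$ with all orders congruent to $a$ modulo $d$, where $d\nmid 2a$. Such a variable is semicircular exactly when its fourth free cumulant is zero, and the Fourth Moment Theorem holds for sequences whose expansions have uniformly small tails. Counterexamples show that the condition $d\nmid 2a$ is sharp, and that the theorem can fail for three orders while holding for any two of them.
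\end{abstract}

\maketitle

\section{Introduction}

A square integrable functional of Brownian motion is an orthogonal sum of multiple Wiener--It\^o integrals, one in each order of chaos. Nualart and Peccati \cite{NuP} discovered that, within a single order, a normalized sequence is asymptotically Gaussian as soon as its fourth moments tend to $3$. See \cite{NP} for the theory built on this Fourth Moment Theorem.

In free probability, the corresponding objects are the Wigner integrals $I(f)$ of Biane and Speicher \cite{BS}, which are bounded operators in a von Neumann algebra with a trace $\tau$. The integral $I(f)$ is selfadjoint when the kernel $f\in L^2(\mathbb{R}_+^n)$ is mirror symmetric, that is, $f(t_1,\dots,t_n)=\overline{f(t_n,\dots,t_1)}$. The Gaussian law is replaced by the semicircle law $\SC(0,\sigma^2)$, and the relevant statistic of a centered variable $F$ is its fourth free cumulant $\kappa_4(F)=\tau(F^4)-2\tau(F^2)^2$.

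To state the known results and ours together, fix a nonempty finite set $S\subset\N=\{1,2,\dots\}$ of orders, and consider sequences
\begin{equation}\label{eq.seq}
F_k=\sum_{n\in S}I(f_{k,n}),\qquad \lim_{k\to\infty}\tau(F_k^2)=\sigma^2,
\end{equation}
with mirror symmetric kernels $f_{k,n}\in L^2(\mathbb{R}_+^n)$. We say that \emph{the Fourth Moment Theorem holds on $S$} if the following conditions are equivalent for every such sequence.
\begin{enumerate}
\item $\kappa_4(F_k)\to0$.
\item The contractions $f_{k,n}\ct{p}f_{k,n}$ tend to $0$ in $L^2$ for all $n\in S$ and $1\le p\le n-1$.
\item $F_k$ converges in distribution to $\SC(0,\sigma^2)$.
\end{enumerate}

\begin{thm}[Kemp, Nourdin, Peccati, Speicher, \cite{KNPS}]
The Fourth Moment Theorem holds on $\{n\}$ for every $n\in\N$.
\end{thm}

Basse-O'Connor, Kramer-Bang and Svendsen \cite{BKS} extended the classical theorem to sums of two integrals of opposite parities. They also treated longer expansions whose terms are independent, with a regularity assumption when there are infinitely many terms. The free version of their two-term result is our starting point.

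\begin{thm}[Kemp, Miyagawa, \cite{KM}]\label{thm.KM}
The Fourth Moment Theorem holds on $\{m,n\}$ if $m$ and $n$ have opposite parities.
\end{thm}

The same paper contains a $q$-deformed version for fully symmetric kernels. Chen and Li \cite{CL} have since obtained Wasserstein bounds for two Wigner integrals of opposite parities, following the single-order bound of C\'ebron \cite{Ce}.

These two-term results rely on parity to remove the mixed moments $\tau(X^3Y)$ and $\tau(XY^3)$, which have no fixed sign. Among three orders, however, two always have the same parity. We show that the theorem nevertheless survives for most sets of orders of any given size.

\subsection{Main Results}

Let $R=|S|$ and $N=\max S$. Define
\[
T=\Big\{\frac{n-m}{2}\ :\ m,n\in S,\ m<n,\ m\equiv n \bmod 2\Big\}.
\]
Let $\Lambda$ be the set of finite sums of elements of $T$, with repetitions allowed and $0$ included, and put $\nu=|\Lambda\cap[0,N]|$. A \emph{resonance} of $S$ is a vector $c\in\Z^S$ such that
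\[
\sum_{n\in S}c_n=2,\qquad \sum_{n\in S}c_n\,n=0.
\]
Its \emph{length} is $\sum_n|c_n|$. Let $L$ be the least length of a resonance, with $L=\infty$ if there is none. Finally, call $S$ \emph{separated} if its odd elements all lie below, or all lie above, its even elements. Sets of a single parity count as separated.

\begin{thm}\label{thm.finite}
Let $S\subset\N$ be nonempty and finite, and assume one of the following.
\begin{enumerate}
\item[(a)] $L\ge140\,R^4\nu^2$.
\item[(b)] $S$ is separated, and some $\theta\in\N$ divides every element of $T$ but no element of $S$.
\end{enumerate}
Then $\kappa_4(F)\ge0$ for every selfadjoint $F$ with orders in $S$, and the Fourth Moment Theorem holds on $S$.
\end{thm}

Theorem \ref{thm.KM} is the case of (b) in which $R=2$ and $T=\emptyset$. Condition (a) allows resonances as long as they are not short, and this makes it generic.

\begin{cor}\label{cor.density}
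Fix $R\ge2$. As $K\to\infty$, the Fourth Moment Theorem holds on all but a proportion $O_R(K^{-1/(2R^2)})$ of the $R$-element subsets of $\{1,\dots,K\}$.
\end{cor}

If $d\nmid2a$, then no finite subset of the residue class $a+d\Z$ has a resonance. In this situation we can allow infinitely many orders, for instance $1,4,7,10,\dots$, and unbounded operators. Write $X^{[\alpha]}$ for the orthogonal projection of $X\in L^2(\tau)$ onto the chaoses of order congruent to $\alpha$ modulo $d$.

\begin{thm}\label{thm.infinite}
Let $a,d\in\N$ with $d\nmid 2a$, and let $\mathcal{W}$ be the space of selfadjoint $F\in L^4(\tau)$ with $F=F^{[a]}$. Every $F\in\mathcal{W}$ satisfies $\kappa_4(F)\ge0$, with equality if and only if $F$ has the law $\SC(0,\tau(F^2))$.

Moreover, let $F_k=\sum_nI(f_{k,n})\in\mathcal{W}$ satisfy $\tau(F_k^2)\to\sigma^2$ and
\begin{equation}\label{eq.tail}
\lim_{M\to\infty}\ \sup_k\sum_{n>M}\|f_{k,n}\|^2=0.
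\end{equation}
Then the following are equivalent.
\begin{enumerate}
\item[(i)] $\kappa_4(F_k)\to0$.
\item[(ii)] $F_k^2-(F_k^2)^{[2a]}\to\sigma^2$ in $L^2(\tau)$.
\item[(iii)] $F_k$ converges in distribution to $\SC(0,\sigma^2)$, and $\tau(F_k^4)\to2\sigma^4$.
\end{enumerate}
\end{thm}

Assumption \eqref{eq.tail} is the usual tail condition for chaos expansions, cf.\ \cite[Theorem 6.3.1]{NP}. The terms of the expansion are not assumed to be free. They need not become semicircular individually either; see Remark \ref{rem.example}.

Some arithmetic hypothesis is needed in both theorems.

\begin{thm}\label{thm.fail}
Let $S\subset\N$ be finite, and suppose that some $n\in S\cap\Lambda$ satisfies $n<2\min S$. Then there is a sequence \eqref{eq.seq} for which \textup{(1)} holds and \textup{(3)} fails.
\end{thm}

For example, the Fourth Moment Theorem fails on $\{2,3,7\}$ and on $\{7,11,17\}$, although by Theorem \ref{thm.finite} it holds on each of their two-element subsets. For two natural families our conditions are exact.

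\begin{cor}\label{cor.sharp}
\textup{(A)} Let $a,d\in\N$ and $R\ge3$. The Fourth Moment Theorem holds on $\{a,a+d,\dots,a+(R-1)d\}$ if and only if $d\nmid2a$.

\textup{(B)} Let $P\subset\N$ be a finite separated set with $|P|\ge3$, and let $\theta$ be the greatest common divisor of the associated set $T$. For all sufficiently large $n$, the Fourth Moment Theorem holds on $n+P$ if and only if $\theta$ divides no element of $n+P$.
\end{cor}

The proofs rest on a rotation identity (Lemma \ref{lm.rot}), which pairs the order $r$ of $F^2$ with orders $r'$ such that $r+r'\in S+S$. Without resonances, it turns $\kappa_4(F)$ into a sum of squares. With only long resonances, a slowly varying cutoff gives a sum of squares plus an error. The main point is to absorb that error, by an estimate (Lemma \ref{lm.down}) that recovers individual contractions from the chaos components of $F^2$.

\begin{rem}
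\begin{enumerate}
\item The threshold in (a) must grow at least linearly with $\nu$. For $S=\{n,n+2,n+4\}$ we have $\nu=n+5$ and $L\ge n/2$, and Theorem \ref{thm.fail} applies.
\item Theorems \ref{thm.finite} and \ref{thm.fail} do not decide every finite set $S$. We do not know whether \eqref{eq.tail} can be removed, and we do not treat the $q$-deformed setting.
\end{enumerate}
\end{rem}

\section{Preliminaries}

\subsection{Semicircle distribution and free cumulants}

We refer to \cite{NS} for the following facts. Free cumulants $\kappa_j$ are homogeneous of degree $j$ and additive over free summands. The law $\SC(0,\sigma^2)$ has $\kappa_2=\sigma^2$ and $\kappa_j=0$ for $j\ne2$; we allow $\sigma=0$. The square of a standard semicircular variable has all free cumulants equal to $1$. We also use Voiculescu's model: if $V^*V=\sigma^2$ and $\Omega$ is a unit vector with $V^*\Omega=0$, then $V+V^*$ has the law $\SC(0,\sigma^2)$ in the state given by $\Omega$.

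\subsection{Wigner chaos}

Let $H=L^2(\mathbb{R}_+)$, and let $\mathcal{F}=\bigoplus_{n\ge0}H^{\otimes n}$ be the full Fock space, with vacuum $\Omega$ and $\tau=\langle\,\cdot\,\Omega,\Omega\rangle$. An orthonormal basis of $H$ consisting of real functions gives an orthonormal basis $(e_w)$ of $\mathcal{F}$ indexed by words. We regard $f\in\mathcal{F}$ as a square summable function on words, and write $f_n$ for its component of order $n$, with $f_n=0$ for $n<0$. The length and reversal of $w$ are $|w|$ and $w^*$. We set $f^*(w)=\overline{f(w^*)}$, so that mirror symmetry means $f=f^*$.

Define $\ell_ue_w=e_{uw}$. When $f$ has finitely many orders, its Wigner integral is given by the Wick formula \cite{BoKS}
\[
I(f)=\sum_{u,v}f(uv^*)\,\ell_u\ell_v^*,\qquad I(f)\Omega=f,\qquad I(f)^*=I(f^*).
\]
For fixed $|u|$ and $|v|$ the sum is a bounded operator, of norm at most $\|f_{|u|+|v|}\|$. This gives the Haagerup inequality \cite[Theorem 5.3.4]{BS}
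\begin{equation}\label{eq.haag}
\|I(f_n)\|\le(n+1)\|f_n\|.
\end{equation}
The map $I$ extends to a unitary from $\mathcal{F}$ onto $L^2(\tau)$. By \cite[Proposition 5.3.3]{BS}, $I(f)I(g)=I(f\star g)$, where
\[
(f\star g)(w)=\sum_{uv=w}\sum_zf(uz^*)\,g(zv),\qquad (f\star g)^*=g^*\star f^*.
\]
For $f\in H^{\otimes m}$ and $g\in H^{\otimes n}$, the terms with $|z|=p$ form the contraction $f\ct{p}g=(f\star g)_{m+n-2p}$.

We use the following result of Nourdin, Peccati and Speicher, combined with the contraction criterion of \cite{KNPS}.

\begin{thm}[{\cite[Theorem 1.3]{NPS}}]\label{thm.NPS}
Consider finitely many sequences of mirror symmetric kernels, of fixed distinct orders $n$. Suppose that their norms converge to limits $\sigma_n>0$, and that their self-contractions $\ct{p}$ with $1\le p\le n-1$ tend to $0$. Then their Wigner integrals converge in joint moments to free semicircular variables with variances $\sigma_n^2$.
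\end{thm}

\subsection{Contractions as matrices}

We identify $g\in H^{\otimes2i}$ with the Hilbert--Schmidt matrix $(g(uv^*))_{|u|=|v|=i}$, and $\|g\|$ always denotes the Hilbert--Schmidt norm. For mirror symmetric $f\in H^{\otimes m}$ and $0\le i\le m$, put $\rho_i(f)=f\ct{m-i}f$. Set $\rho_i(f)=0$ for all other real $i$.

If $A$ is the matrix $(f(uz^*))_{|u|=i,\,|z|=m-i}$, then $\rho_i(f)=AA^*$ and $\rho_{m-i}(f)=A^*A$. Hence $\rho_i(f)$ is positive, and
\begin{equation}\label{eq.rho}
\|\rho_i(f)\|=\|\rho_{m-i}(f)\|\le\|f\|^2.
\end{equation}
If $g\in H^{\otimes n}$ is also mirror symmetric, then $f\ct{p}g$ is a product of two such matrices, so
\[
\|f\ct{p}g\|^2=\langle\rho_p(f),\rho_p(g)\rangle\le\|\rho_{m-p}(f)\|\,\|\rho_{n-p}(g)\|.
\]

Now let $F=I(f)$ be selfadjoint with orders in a finite set $S$. Throughout the paper we write
\[
h=f\star f,\qquad G_i=\sum_{n\in S}\rho_i(f_n),\qquad \gamma_i=\|G_i\|.
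\]
Then $h_0=\tau(F^2)$ and $\tau(F^4)=\sum_r\|h_r\|^2$. Also $\gamma_i\le\|f\|^2$, and $\gamma_i=0$ unless $i\in\{0,\dots,N\}$. Positive matrices have nonnegative inner products, so every partial sum of $\sum_n\rho_i(f_n)$ has norm at most $\gamma_i$. In particular,
\begin{equation}\label{eq.mixed}
\|(f_m\star f_n)_r\|^2\le\gamma_{(r+m-n)/2}\;\gamma_{(r+n-m)/2}\qquad(m,n\in S).
\end{equation}
For a sequence $F_k$ we write $h_{k,r}$ and $\gamma_{k,i}$.

\section{Proof for finite sets of orders}

\subsection{The key lemmas}

For mirror symmetric $g_j\in H^{\otimes n_j}$ and $r\in\Z$, set
\[
B_r(g_1,g_2,g_3,g_4)=\big\langle(g_1\star g_2)_r,\,(g_4\star g_3)_r\big\rangle.
\]
The first lemma refines the trace property. Special cases appear in the proofs of \cite[Proposition 3.1]{NPS} and \cite[Lemma 3.1]{KM}, and the relation between the two orders has the form of the four-point condition for tree metrics.

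\begin{lm}\label{lm.rot}
With $M=\max(n_1+n_3,\,n_2+n_4)$, we have
\[
B_r(g_1,g_2,g_3,g_4)=B_{M-r}(g_2,g_3,g_4,g_1).
\]
\end{lm}

\begin{proof}
Both sides vanish if $n_1+n_2+n_3+n_4$ is odd. Suppose first that $n_1+n_3-n_2-n_4=2\delta$ with $\delta\ge0$ an integer. Put
\[
p_{12}=\tfrac{n_1+n_2-r}{2},\quad p_{34}=\tfrac{n_3+n_4-r}{2},\quad p_{23}=n_2-p_{12},\quad p_{41}=n_4-p_{34}.
\]
Then $n_1=p_{41}+\delta+p_{12}$, $n_3=p_{23}+\delta+p_{34}$, and
\[
M-r=n_2+n_3-2p_{23}=n_1+n_4-2p_{41}.
\]
So both sides vanish unless the four numbers $p_{ij}$ are nonnegative integers. In that case, both equal
\[
\sum g_1(aeb^*)\,g_2(bc^*)\,g_3(ce^*d^*)\,g_4(da^*),
\]
summed over words $a,b,c,d,e$ of lengths $p_{41},p_{12},p_{23},p_{34},\delta$. Indeed, the sum converges absolutely by Cauchy--Schwarz. By mirror symmetry, summing first over $b,d$ gives $(g_1\star g_2)\overline{(g_4\star g_3)}$ at the word $aec^*$. Summing first over $c,a$ gives $(g_2\star g_3)\overline{(g_1\star g_4)}$ at the word $be^*d^*$.

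If $n_2+n_4>n_1+n_3$, the case just proved gives $B_{M-r}(g_2,g_3,g_4,g_1)=B_r(g_3,g_4,g_1,g_2)$. This equals $B_r(g_1,g_2,g_3,g_4)$ because $*$ is antiunitary.
\end{proof}

Let $F=I(f)$ be selfadjoint with orders in a finite set $S$. For words $p,q$, define
\[
G(p,q)=\sum_zf(pz^*)f(zq^*).
\]
Then $h(w)=\sum_{pq^*=w}G(p,q)$, and the block $|p|=|q|=i$ of $G$ is $G_i$. Moreover, $G(p,q)=0$ unless $|p|-|q|\in S-S$. For a set $C$ of nonnegative integers, consider the following part of the Wick formula:
\[
A_C=\sum_{u,v\,:\,|v|\in C}f(uv^*)\,\ell_u\ell_v^*.
\]

\begin{lm}\label{lm.gram}
We have $A_C^*A_C=\sum_{x,y}K_C(x,y)\,\ell_x\ell_y^*$, where
\[
K_C(x,y)=\sum_{pq^*=xy^*}\mathbf{1}_C(|p|\wedge|x|)\,\mathbf{1}_C(|q|\wedge|y|)\,G(p,q).
\]
\end{lm}

\begin{proof}
By mirror symmetry,
\[
A_C^*A_C=\sum_{|v|,|v'|\in C}\ \sum_{u,u'}f(vu^*)f(u'v'^*)\,\ell_v\ell_u^*\ell_{u'}\ell_{v'}^*.
\]
The product $\ell_u^*\ell_{u'}$ vanishes unless one of $u,u'$ is a prefix of the other.

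If $u'=ue$, summing over $u$ gives $G(v,v'e^*)\,\ell_{ve}\ell_{v'}^*$. With $(x,y)=(ve,v')$ and $(p,q)=(v,v'e^*)$, these are the stated terms with $|p|\le|x|$.

If $u=u'e$ with $e$ nonempty, summing over $u'$ gives $G(ve^*,v')\,\ell_v\ell_{v'e}^*$. With $(x,y)=(v,v'e)$ and $(p,q)=(ve^*,v')$, these are the terms with $|p|>|x|$.
\end{proof}

The component $h_{2i}$ contains mixed contractions, which may cancel $G_i$. The next two lemmas limit this cancellation.

\begin{lm}\label{lm.down}
For an integer $i\ge0$, let $C_i=\{j\ge0: i-j\in\Lambda\}$. Then
\[
\gamma_i\le4\sum_{j\in C_i}\|h_{2j}\|.
\]
\end{lm}

\begin{proof}
Let $C$ be either $C_i$ or $C_i'=C_i\setminus\{i\}$. In both cases, if $j\in C$, $t\in T$ and $j\ge t$, then $j-t\in C$.

Take $|x|=|y|=j$ in Lemma \ref{lm.gram}. A nonzero term has $\{|p|,|q|\}=\{j-t,j+t\}$ with $t\in T\cup\{0\}$, and its coefficient is $\mathbf{1}_C(j-t)\mathbf{1}_C(j)=\mathbf{1}_C(j)$. Thus $K_C(x,y)=\mathbf{1}_C(j)h(xy^*)$, and the compression of $A_C^*A_C$ to $H^{\otimes i}$ is
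\[
\sum_{j\in C}h_{2j}\otimes1_{H^{\otimes(i-j)}}.
\]
The compression of $A_{\{i\}}^*A_{\{i\}}$ to $H^{\otimes i}$ is $G_i$, and $A_{\{i\}}=A_{C_i}-A_{C_i'}$. Since $(A-B)^*(A-B)\le2A^*A+2B^*B$, we get the operator inequality
\[
G_i\le2h_{2i}+4\sum_{j\in C_i'}h_{2j}\otimes1.
\]
Multiply by the positive trace class operator $G_i$ and take traces. The partial trace of $G_i$ over its last $i-j$ factors is $\sum_{n\ge i}\rho_j(f_n)$, which has norm at most $\gamma_j$. Therefore
\[
\gamma_i^2\le4\sum_{j\in C_i}\gamma_j\|h_{2j}\|.
\]
Now apply this inequality at an index $i'\in C_i$ where $\gamma$ is largest. Since $C_{i'}\subset C_i$, it gives $\gamma_i\le\gamma_{i'}\le4\sum_{j\in C_i}\|h_{2j}\|$.
\end{proof}

\begin{lm}\label{lm.up}
Let $(F_k)$ be an $L^2$-bounded selfadjoint sequence with orders in $S$. Let $E\subset\{1,\dots,N\}$ satisfy $(E+T)\cap[1,N]\subset E$. If $h_{k,2i}\to0$ for all $i\in E$, then $\gamma_{k,i}\to0$ for all $i\in E$.
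\end{lm}

\begin{proof}
We have $h_{2i}=G_i+\sum_{m\ne n}(f_m\star f_n)_{2i}$, and only pairs of equal parity contribute. By \eqref{eq.mixed},
\[
\gamma_{k,i}\le\|h_{k,2i}\|+R^2\sum_{t\in T}(\gamma_{k,i-t}\,\gamma_{k,i+t})^{1/2}.
\]
The numbers $\gamma_{k,j}$ are bounded and vanish for $j>N$. The claim follows by downward induction on $i\in E$.
\end{proof}

In Theorem \ref{thm.finite}, two implications need no hypothesis on $S$. By \eqref{eq.haag} the $F_k$ are uniformly bounded, so (3) implies (1). Assume (2), and pass to any subsequence along which all $\|f_{k,n}\|$ converge. Terms with limit zero tend to $0$ in operator norm, and Theorem \ref{thm.NPS} applies to the others. A sum of free semicircular variables is semicircular, so (3) follows.

It remains to prove that $\kappa_4\ge0$ and that (1) implies (2).

\subsection{Sets without short resonances}

\begin{proof}[Proof of Theorem \ref{thm.finite} under \textup{(a)}]
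\emph{Step 1: a cutoff.} For $r\in\Z$, consider the vectors $c\in\Z^S$ with $\sum_nc_nn=r$. Let $d_+(r)$ be the least value of $\sum_n|c_n|$ among those with $\sum_nc_n=0$. Let $d_-(r)$ be the least value among those with $\sum_nc_n=2$. An empty minimum is $\infty$. Adding and subtracting such vectors gives
\begin{gather}
d_\pm(r+s)\le d_\pm(r)+d_+(s),\qquad d_+(-s)=d_+(s),\qquad d_+(r)+d_-(r)\ge L,\label{eq.d1}\\
d_\pm(r)\le d_\mp(r')+2\qquad\text{whenever } r+r'\in S+S.\label{eq.d2}
\end{gather}
Also $d_+\le2$ on $S-S$. If $\lambda\in\Lambda\cap[0,N]$ is written as a sum of elements of $T$, the partial sums are distinct, so there are at most $\nu-1$ summands. Hence
\begin{equation}\label{eq.d3}
d_+(2\lambda)\le2\nu-2\qquad(\lambda\in\Lambda\cap[0,N]).
\end{equation}

Put $L_0=2\nu+2$, $\Delta=64R^4\nu^2$ and $L_1=L_0+\Delta$. By (a),
\begin{equation}\label{eq.L}
L\ge2L_1+4\nu.
\end{equation}
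Let $\psi$ equal $1$ on $[0,L_0]$, equal $0$ on $[L_1,\infty]$, and be affine in between. Define
\[
\varphi(r)=\psi(d_+(r))-\psi(d_-(r))\in[-1,1].
\]
Then $\varphi(0)=1$, and $\varphi(r)\ge0$ whenever $d_-(r)\ge L_1$. For selfadjoint $F$ with orders in $S$, we have
\[
\kappa_4(F)=Q-\mathcal{E},\qquad Q=\sum_{r\ge1}(1+\varphi(r))\|h_r\|^2,\qquad \mathcal{E}=\sum_{r\ge0}\varphi(r)\|h_r\|^2.
\]

\emph{Step 2: the error.} For $\mathbf{n}\in S^4$, write $B_r(\mathbf{n})=B_r(f_{n_1},f_{n_2},f_{n_3},f_{n_4})$, and let $M(\mathbf{n})\in S+S$ be as in Lemma \ref{lm.rot}. Then $\|h_r\|^2=\sum_{\mathbf{n}}B_r(\mathbf{n})$. Applying Lemma \ref{lm.rot} to the terms containing $d_-$ gives
\[
\mathcal{E}=\sum_{\mathbf{n},r}\Big[\psi\big(d_+(r)\big)-\psi\big(d_-(M(\mathbf{n})-r)\big)\Big]B_r(\mathbf{n}).
\]
By \eqref{eq.d2}, the bracket has modulus at most $2/\Delta$, and it vanishes unless $L_0-2<d_+(r)<L_1+2$. By \eqref{eq.mixed},
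\[
|B_r(\mathbf{n})|\le(\gamma_{i_1}\gamma_{i_2}\gamma_{i_3}\gamma_{i_4})^{1/2}\le\tfrac14\big(\gamma_{i_1}^2+\gamma_{i_2}^2+\gamma_{i_3}^2+\gamma_{i_4}^2\big),
\]
where the four numbers $2i_j$ are $r\pm(n_1-n_2)$ and $r\pm(n_3-n_4)$. For fixed $\mathbf{n}$, each $i_j$ determines $r$. It follows that
\begin{equation}\label{eq.err}
|\mathcal{E}|\le\frac{2R^4}{\Delta}\sum_{i\in J}\gamma_i^2,\qquad J=\{0\le i\le N:\ L_0-4<d_+(2i)<L_1+4\}.
\end{equation}

\emph{Step 3: absorbing the error.} Let $i\in J$ and $j\in C_i$. Since $L_0-4=2\nu-2$, \eqref{eq.d3} shows that $i\notin\Lambda$, so $j\ge1$. By \eqref{eq.d1} and \eqref{eq.d3}, $d_+(2j)<L_1+2\nu+2$. Then \eqref{eq.L} gives $d_-(2j)\ge L_1$, so $\|h_{2j}\|^2$ has coefficient at least $1$ in $Q$. Lemma \ref{lm.down} and Minkowski's inequality now yield
\[
\Big(\sum_{i\in J}\gamma_i^2\Big)^{1/2}\le4\sum_{\lambda\in\Lambda\cap[0,N]}\Big(\sum_{i\in J,\ i\ge\lambda}\|h_{2(i-\lambda)}\|^2\Big)^{1/2}\le4\nu\sqrt{Q}.
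\]
By \eqref{eq.err}, $|\mathcal{E}|\le32R^4\nu^2Q/\Delta=Q/2$. We have proved
\begin{equation}\label{eq.main}
\kappa_4(F)\ge\frac12\sum_{r\ge1}(1+\varphi(r))\|h_r\|^2\ge0.
\end{equation}

\emph{Step 4: the contractions.} Assume (1), and let $n=i+j\in S$ with $i,j\ge1$. Since $2i+2j\in S+S$, \eqref{eq.d1} and \eqref{eq.d2} give $d_-(2i)+d_-(2j)\ge L-2$. After exchanging $i$ and $j$ if necessary, \eqref{eq.L} gives $d_-(2i)\ge L_1+2\nu-1$.

Let $E=(i+\Lambda)\cap[1,N]$. By \eqref{eq.d1} and \eqref{eq.d3}, every $i'\in E$ satisfies $d_-(2i')\ge L_1$, so $h_{k,2i'}\to0$ by \eqref{eq.main}. Lemma \ref{lm.up} gives $\gamma_{k,i}\to0$. By \eqref{eq.rho}, both $\rho_i(f_{k,n})$ and $\rho_j(f_{k,n})$ tend to $0$. This is (2).
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor.density}]
Put $\mu=K^{1/(2R^2)}$. The number of $R$-tuples in $\{1,\dots,K\}^R$ with two entries at distance less than $K/\mu$ is $O_R(K^R/\mu)$.

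For any other tuple, $\Lambda$ is generated by half the gaps between consecutive odd entries and between consecutive even entries. There are at most $R-1$ such generators, each at least $K/(2\mu)$, so $\nu\le(1+2\mu)^{R-1}$. If (a) fails, the tuple therefore has a resonance of length $O_R(\mu^{2(R-1)})$. There are $O_R(\mu^{2(R-1)^2})$ integer vectors of that length with coordinate sum $2$, and each is orthogonal to at most $K^{R-1}$ tuples. Since $\mu^{2(R-1)^2}\le K/\mu$, condition (a) fails for $O_R(K^R/\mu)$ tuples in all.
\end{proof}

\subsection{Separated sets}

The following argument extends that of \cite[Lemma 3.1]{KM}, with residue classes in place of single orders.

\begin{proof}[Proof of Theorem \ref{thm.finite} under \textup{(b)}]
If $S$ has a single parity, then $S\subset a+2\theta\Z$ with $\theta\nmid a$. A resonance would give $2a\equiv0\pmod{2\theta}$, so $L=\infty$ and (a) applies.

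Otherwise, let $S_1$ and $S_2$ be the two parity classes of $S$, with $\max S_1<\min S_2$. Then $S_1\subset a+2\theta\Z$ and $S_2\subset b+2\theta\Z$, where $\theta$ divides neither $a$ nor $b$. Split $F=X+Y$ accordingly, and let $\xi,\eta,\zeta$ be the kernels of $X^2,Y^2,XY$. In this proof, a superscript $[\alpha]$ selects the orders congruent to $\alpha$ modulo $2\theta$. By parity and traciality,
\[
\tau(F^4)=\|\xi\|^2+\|\eta\|^2+\sum_{\alpha \bmod 2\theta}\big(4\|\zeta^{[\alpha]}\|^2+2s_\alpha\big),\qquad s_\alpha=\operatorname{Re}\big\langle\zeta^{[\alpha]},(\zeta^*)^{[\alpha]}\big\rangle.
\]
Sum Lemma \ref{lm.rot} over the components of $(X,X,X,X)$, $(Y,Y,Y,Y)$, $(X,X,Y,Y)$ and $(X,Y,X,Y)$. In these four cases $M$ is congruent to $2a$, $2b$, $a+b$ and $2b$, where the last case uses $\max S_1<\min S_2$. We obtain
\begin{gather*}
\|\xi^{[2a]}\|=\|\xi^{[0]}\|,\qquad \|\eta^{[2b]}\|=\|\eta^{[0]}\|,\\
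\|\zeta^{[a+b]}\|^2=\langle\xi^{[0]},\eta^{[0]}\rangle,\qquad s_{a+b}=s_{b-a}.
\end{gather*}
The classes $a+b$ and $b-a$ are distinct, and $|s_\alpha|\le\|\zeta^{[\alpha]}\|^2$. Moving the term $2s_{a+b}$ to the class $b-a$ shows that the sum over $\alpha$ above is at least $4\langle\xi^{[0]},\eta^{[0]}\rangle$. The classes $2a$ and $2b$ are nonzero, and $h^{[0]}=\xi^{[0]}+\eta^{[0]}$. Hence
\[
\kappa_4(F)\ge2\|h^{[0]}-h_0\|^2+\sum_{\alpha\not\equiv0,2a}\|\xi^{[\alpha]}\|^2+\sum_{\alpha\not\equiv0,2b}\|\eta^{[\alpha]}\|^2\ge0.
\]

Assume (1), so that all terms on the right tend to $0$, and recall that $T\subset\theta\Z$. Let $n\in S_1$ and $1\le i\le n-1$. If $i\equiv0\pmod\theta$, Lemma \ref{lm.up} applied to $F_k$ and the positive multiples of $\theta$ gives $\rho_i(f_{k,n})\to0$. If $i\equiv a\pmod\theta$, the same argument applies to $n-i$, and we use \eqref{eq.rho}. In the remaining cases, apply Lemma \ref{lm.up} to $X_k$ and the class of $i$ modulo $\theta$. The orders in $S_2$ are handled in the same way, with $Y_k$ and $b$. This proves (2).
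\end{proof}

\section{Proof for infinite chaos expansions}

Here there is no highest order from which to start an induction. Instead, we show that one part of the Wick formula becomes a multiple of an isometry. Superscripts $[\alpha]$ now refer to classes modulo $d$. Put $\theta=d/\gcd(d,2)$, so that $2i\equiv2j\pmod d$ if and only if $i\equiv j\pmod\theta$. The hypothesis $d\nmid2a$ says that $\theta\nmid a$. For a class $j$ modulo $\theta$, write $A_j=A_C$ with $C=\{i\ge0:i\equiv j\pmod\theta\}$.

\begin{lm}\label{lm.class}
Let $F=I(f)\in\mathcal{W}$ have finitely many orders. Then
\begin{equation}\label{eq.sos}
\kappa_4(F)=2\|h^{[0]}-h_0\|^2+\sum_{\alpha\not\equiv0,2a}\|h^{[\alpha]}\|^2.
\end{equation}
Moreover, $F=\sum_{j\bmod\theta}A_j$, $A_a=A_0^*$, $A_a\Omega=0$, and
\begin{equation}\label{eq.AA}
A_j^*A_j=\sum_{|x|\equiv|y|\equiv j\ (\mathrm{mod}\ \theta)}h^{[2j]}(xy^*)\,\ell_x\ell_y^*.
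\end{equation}
\end{lm}

\begin{proof}
In Lemma \ref{lm.rot} we always have $M\equiv2a\pmod d$. Hence $\|h^{[2a]}\|=\|h^{[0]}\|$, which gives \eqref{eq.sos} because $2a\not\equiv0$. The next three assertions follow from the Wick formula, since $f(uv^*)\ne0$ forces $|u|+|v|\equiv a\not\equiv0\pmod\theta$.

If $G(p,q)\ne0$, then $|p|\equiv|q|\pmod d$. So the coefficient in Lemma \ref{lm.gram} is $1$ exactly when $|x|$, $|y|$ and $|p|$ are all congruent to $j$ modulo $\theta$. As $|xy^*|\equiv2|p|\pmod d$, the condition on $|p|$ is equivalent to $|xy^*|\equiv2j\pmod d$. This proves \eqref{eq.AA}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm.infinite}]
\emph{Step 1: approximation.} Let $P_s$ multiply the $n$th chaos by $e^{-sn}$. These maps are unital, trace preserving and completely positive \cite{BoKS}, so they are contractions of $L^4(\tau)$. Finite expansions are dense in $L^4(\tau)$, so $P_sF\to F$ in $L^4$ as $s\downarrow0$. By \eqref{eq.haag}, the chaos expansion of $P_sF$ converges in operator norm. Thus each $F=\sum_nI(f_n)\in\mathcal{W}$ is an $L^4$-limit of finite sums $\sum_n\lambda_nI(f_n)$ with $0\le\lambda_n\le1$.

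It follows that \eqref{eq.sos} holds on all of $\mathcal{W}$, with $h$ the kernel of $F^2$. This proves $\kappa_4\ge0$ and the equivalence of (i) and (ii). Clearly (iii) implies (i). Once we know that (i) implies (iii), the equality case follows by taking a constant sequence.

Assume (i). Then $\tau(F_k^4)\to2\sigma^4$. Replace each $F_k$ by a finite sum as above, within $1/k$ in $L^4$. This preserves (i), \eqref{eq.tail} and the limiting variance. By the resolvent identity, it changes $\tau((z-F_k)^{-1})$ by $o(1)$ for each nonreal $z$. So we may assume that each $F_k$ has finitely many orders. Let $A_{k,j}$ be its parts as in Lemma \ref{lm.class}.

\emph{Step 2: limit operators.} Let $g\in\mathcal{F}$, let $\xi\in\mathcal{F}$ have orders at most $D$, and let $\mathcal{P}$ be any set of pairs of lengths. Then
\begin{equation}\label{eq.local}
\Big\|\sum_{(|x|,|y|)\in\mathcal{P}}g(xy^*)\,\ell_x\ell_y^*\xi\Big\|\le(D+1)^2\|g\|\,\|\xi\|.
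\end{equation}
Indeed, fix a component $\xi_n$ and a length $|y|\le n$. The contributions of different lengths $|x|$ are orthogonal, and have norms at most $\|g_{|x|+|y|}\|\|\xi_n\|$. There are at most $(D+1)^2$ choices of $n$ and $|y|$.

Fix a free ultrafilter $\omega$ on $\N$, and form the Hilbert space ultrapower of $\mathcal{F}$. Let $\mathcal{D}$ be the subspace represented by bounded sequences $(\xi_k)$ whose orders are at most some $D$ independent of $k$. Let $\mathcal{K}$ be its closure.

By \eqref{eq.local}, the sequence $(A_{k,j}\xi_k)_k$ is bounded, and its part of order greater than $M+D$ has norm at most
\[
(D+1)^2\Big(\sum_{n>M}\|f_{k,n}\|^2\Big)^{1/2}\|\xi_k\|.
\]
By \eqref{eq.tail}, it therefore represents a vector of $\mathcal{K}$. This defines linear maps $\widehat A_j:\mathcal{D}\to\mathcal{K}$.

By (i) and \eqref{eq.sos}, $h_k^{[0]}\to\sigma^2\Omega$, and $h_k^{[2j]}\to0$ for $j\not\equiv0,a\pmod\theta$. So \eqref{eq.AA} and \eqref{eq.local} give, for $\xi\in\mathcal{D}$,
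\[
\|\widehat A_0\xi\|^2=\sigma^2\|\xi\|^2,\qquad \widehat A_j\xi=0\quad(j\not\equiv0,a).
\]
Hence $\widehat A_0$ extends to a bounded operator $V$ on $\mathcal{K}$ with $V^*V=\sigma^2$. Since $A_{k,a}=A_{k,0}^*$, we have $\widehat A_a=V^*$ on $\mathcal{D}$, and in particular $V^*\Omega=0$. Thus $Z=V+V^*$ has the law $\SC(0,\sigma^2)$ in the state $\Omega$, and $(F_k\xi_k)_k$ represents $Z\xi$ for every $\xi\in\mathcal{D}$.

\emph{Step 3: resolvents.} Given a nonreal $z$ and $\varepsilon>0$, choose $\xi\in\mathcal{D}$ with $\|(z-Z)\xi-\Omega\|<\varepsilon$. Then
\[
\|\xi-(z-Z)^{-1}\Omega\|\le\frac{\varepsilon}{|\operatorname{Im}z|},\qquad \lim_{k\to\omega}\|\xi_k-(z-F_k)^{-1}\Omega\|\le\frac{\varepsilon}{|\operatorname{Im}z|}.
\]
Pairing with $\Omega$ and letting $\varepsilon\to0$ gives $\lim_\omega\tau((z-F_k)^{-1})=\langle(z-Z)^{-1}\Omega,\Omega\rangle$. As $\omega$ is arbitrary, the Cauchy transforms of the $F_k$ converge to that of $\SC(0,\sigma^2)$. This proves (iii).
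\end{proof}

\section{Proof of the counterexamples}

We work with an auxiliary free family of standard semicircular variables, called \emph{letters}. Each letter $y$ is assigned a weight $\wt(y)\in\N$, and the weight of a word is the sum of the weights of its letters. Let $U(w)$ be the Wick polynomial of the word $w$, that is, the integral of $e_w$ on the Fock space over the letters. The $U(w)$ are orthonormal and multiply by the rule $\star$. An \emph{$S$-polynomial} is a selfadjoint finite linear combination of elements $U(w)$ with $\wt(w)\in S$.

The next lemma is a form of the free central limit theorem. It converts weights into orders.

\begin{lm}\label{lm.real}
For each $S$-polynomial $P$, there are uniformly bounded selfadjoint $F_k$ with orders in $S$ whose moments converge to those of $P$.
\end{lm}

\begin{proof}
Choose distinct basis vectors $e_{y,i}\in H$, for each letter $y$ and each $i\in\N$, and put
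\[
\xi_y=k^{-1/2}\sum_{i=1}^ke_{y,i}^{\otimes\wt(y)},\qquad \xi_{y_1\cdots y_s}=\xi_{y_1}\otimes\dots\otimes\xi_{y_s}.
\]
The kernels $\xi_w$ are orthonormal, $\xi_w$ has order $\wt(w)$, and $\xi_w^*=\xi_{w^*}$. For $p\ge1$, the contraction $\xi_y\ct{p}\xi_w$ vanishes unless $w=yw'$. In that case it equals $\xi_{w'}$ for $p=\wt(y)$, and has norm $k^{-1/2}$ for smaller $p$.

So, up to errors tending to $0$, the uniformly bounded operators $I(\xi_y)$ act on the $\xi_w$ as the letters act on the $e_w$. By induction on the degree, the same holds for any polynomial in them. Hence their joint moments converge to those of the letters. Also, $U(w)$ evaluated at the $I(\xi_y)$ differs from $I(\xi_w)$ by $o(1)$ in $L^2$, and so in operator norm by \eqref{eq.haag}. For $P=\sum_w\lambda_wU(w)$, take $F_k=\sum_w\lambda_wI(\xi_w)$.
\end{proof}

\begin{lm}\label{lm.neg}
Under the hypothesis of Theorem \ref{thm.fail}, some $S$-polynomial has negative fourth free cumulant.
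\end{lm}

\begin{proof}
Put $m=\min S$, and write $n=t_1+\dots+t_s$ with $t_j\in T$. Take distinct letters $y_1,\dots,y_s$ of weights $t_1,\dots,t_s$, and let $\mathcal{A}$ be the unital algebra they generate.

\emph{Step 1: a formula for $\kappa_4$.} Given finitely many $a_j\in\mathcal{A}$ and distinct new letters $z_j$, set
\[
V=\sum_j(a_jz_j+z_ja_j^*).
\]
This is an $\mathcal{A}$-valued semicircular element, in the sense of \cite{Sp}, with covariance
\[
\eta(b)=E_{\mathcal{A}}(VbV)=\sum_j\Big(\tau(ba_j)a_j+\tau(b)a_ja_j^*+\tau(a_j^*ba_j)+\tau(a_j^*b)a_j^*\Big).
\]
Its fourth moment is $\tau(\eta(1)^2)+\tau(\eta(\eta(1)))=2\tau(\eta(1)^2)$. Let $W\in\mathcal{A}$ be selfadjoint and orthogonal to $1$ and to every $a_j$. Then $\tau(WVWV)=\tau(W\eta(W))=0$, and mixed moments of odd degree in $V$ vanish. Therefore
\[
\tau((W+V)^4)=\tau(W^4)+4\tau(W^2\eta(1))+2\tau(\eta(1)^2).
\]
With $\Var(b)=\tau(b^2)-\tau(b)^2$, this becomes
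\begin{equation}\label{eq.WV}
\kappa_4(W+V)=2\Var\big(W^2+\eta(1)\big)-\tau(W^4).
\end{equation}
We will choose $\eta(1)$ to cancel a large part of $W^2$.

\emph{Step 2: the cancelling terms.} Let $u_j=y_1\cdots y_j$, with $u_0$ empty, and let $\Pi_j=U(u_ju_j^*)$. As the letters are distinct,
\[
U(u_j)U(u_j)^*=1+\Pi_1+\dots+\Pi_j,\qquad U(u_{j-1})U(u_jy_j)^*=\Pi_j.
\]
Let $J$ be the largest $j\in\{1,\dots,s\}$ with $\wt(u_{j-1})<m$. For $1\le j\le J$, choose $m_j$ with $m_j,\,m_j+2t_j\in S$, give $z_j$ the weight $m_j-\wt(u_{j-1})\ge1$, and put
\[
a_j=\alpha_jU(u_{j-1})+\varepsilon\,U(u_jy_j),\qquad \alpha_j\in\mathbb{R},\quad \varepsilon>0.
\]
The words in $a_jz_j+z_ja_j^*$ have weights $m_j$ and $m_j+2t_j$, so this is an $S$-polynomial. Up to a constant, its contribution to $\eta(1)$ is
\[
\alpha_j^2\sum_{1\le i<j}\Pi_i+\beta_j\alpha_j\varepsilon\,\Pi_j+\varepsilon^2\,U(u_jy_j)U(u_jy_j)^*,
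\]
where $\beta_1=4$ and $\beta_j=2$ for $j\ge2$. Choose $\alpha_J,\dots,\alpha_1$ in turn so that
\[
\beta_j\alpha_j\varepsilon=-1-\sum_{j<i\le J}\alpha_i^2.
\]
The total contribution is then a constant plus $-(\Pi_1+\dots+\Pi_J)+O(\varepsilon^2)$. The error term does not involve the $\alpha_j$.

\emph{Step 3: the choice of $W$.} If $s=1$, take $W=y_1$. Then $W^2=1+\Pi_1$, and \eqref{eq.WV} tends to $-2$ as $\varepsilon\to0$.

If $s\ge2$, let $u=u_s$ and $W=U(u)+U(u^*)$. This is an $S$-polynomial because $\wt(u)=n$. Repeat Step 2 with the letters in the order $y_s,\dots,y_1$ and with further new letters. Denote the resulting objects by $\Pi_j'$ and $J'$, and include both families of terms in $V$. Each word occurring in a coefficient of either family is shorter than $u$ or repeats a letter, so $W$ has the required orthogonality. We have the orthogonal expansion
\[
W^2=2+\sum_{j=1}^s(\Pi_j+\Pi_j')+U(uu)+U(u^*u^*).
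\]
Thus $\tau(W^4)=2s+6$, and $\Var(W^2+\eta(1))\to2s+2-J-J'$ as $\varepsilon\to0$.

We claim that $J+J'\ge s+1$. This is clear if $J=s$. Otherwise $\wt(u_J)\ge m$, so the last $s-J$ letters of $u$ have total weight at most $n-m<m$. This gives $J'\ge s-J+1$. Hence the limit of \eqref{eq.WV} is at most $2(s+1)-(2s+6)=-4$.

In both cases, $W+V$ has the required property for small $\varepsilon$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm.fail}]
By Lemma \ref{lm.neg}, there is an $S$-polynomial $P$ with $\kappa_4(P)=-\delta<0$. Since $T\ne\emptyset$, we have $N\ge3$. For new letters $y,z$ of weights $1$ and $N-1$, the $S$-polynomial
\[
yz+zy=\Big(\frac{y+z}{\sqrt2}\Big)^2-\Big(\frac{y-z}{\sqrt2}\Big)^2
\]
has $\kappa_4=\kappa_6=2$. Take two copies $Q_1,Q_2$ of it, on disjoint new letters, and set
\[
P_1=P+(\delta/2)^{1/4}Q_1,\qquad P_2=P+(\delta/4)^{1/4}(Q_1+Q_2).
\]
Both have $\kappa_4=0$. Their sixth cumulants are $\kappa_6(P)+\delta(\delta/2)^{1/2}$ and $\kappa_6(P)+\delta(\delta/4)^{1/2}$, so at least one is nonzero. Apply Lemma \ref{lm.real} to that polynomial. The resulting sequence is uniformly bounded and satisfies (1), but its sixth cumulants do not tend to $0$. So (3) fails.
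\end{proof}

\begin{proof}[Proof of Corollary \ref{cor.sharp}]
(A) If $d\nmid2a$, then $L=\infty$ and Theorem \ref{thm.finite} applies. Suppose $d\mid2a$. If $d$ is even, then $d/2\in T$ divides $a$. If $d$ is odd, then $d\in T$ divides $a$. In both cases $a\in\Lambda$, and Theorem \ref{thm.fail} applies.

(B) The set $T$ is nonempty and is unchanged by translation. If $\theta$ divides no element of $n+P$, then Theorem \ref{thm.finite}(b) applies. For the converse, $\Lambda$ contains all sufficiently large multiples of $\theta$, and $\max(n+P)<2\min(n+P)$ for large $n$. So Theorem \ref{thm.fail} applies if $n$ is large and $n+P$ contains a multiple of $\theta$.
\end{proof}

\begin{rem}\label{rem.example}
The contraction condition (2) cannot be added to Theorem \ref{thm.infinite}. Let $x,y$ be letters of weights $a,d$, and put $b=\operatorname{sign}(y)$. Then $bxb$ is semicircular, and it is an $L^4$-limit of elements $p(y)xp(y)$ with $p$ a real polynomial. All words in these elements have weight in $a+d\Z$.

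The construction in Lemma \ref{lm.real} preserves the $L^2$-norm carried by each weight. A diagonal choice therefore gives $F_k\in\mathcal{W}$ satisfying \eqref{eq.tail} and (i), with $\sigma=1$. The inner product of $f_{k,a+2d}$ with the unit vector $\xi_y\otimes\xi_{xy}$ tends to $\tau(|y|)^2>0$. Hence $\liminf_k\|\rho_d(f_{k,a+2d})\|\ge\tau(|y|)^4>0$. So $F_k$ becomes semicircular, while its component of order $a+2d$ does not.
\end{rem}

\end{document}
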